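# Frustration Helps: A Square-Root Law for Learning Spin Glasses on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples are needed to learn an Ising model on $p$ spins whose graph is arbitrary, with maximum degree $d$, and whose couplings are $\pm\beta$ with independent random signs. For large degree, low temperature and $p\ge d^2$, the exponent of the minimax sample complexity has order $\beta\sqrt{d\min(d,\ln p)}$, in place of the $\beta d$ of a ferromagnet. The upper bound covers graphs on which some spins are almost determined by their neighbors. It rests on a matrix version of the Imry–Ma argument, which bounds the Fisher information from below, and it uses the maximum likelihood estimator. We also show that the computationally efficient interaction screening estimator recovers 99% of the couplings of any regular graph with exponent $O(\beta\sqrt d)$. No estimator improves this order on periodic grids.

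## 1 Introduction

The graph of an Ising model records which variables interact directly. Reconstructing it from samples becomes harder as the temperature drops, because the fluctuations that reveal an edge become rare. The central quantitative question is how fast the number of samples grows with the coupling intensity $\beta$ and the degree $d$.

For worst-case couplings the order of the exponent is known. Santhanam and Wainwright [1] proved that $e^{\Omega(\beta d)}$ samples are necessary, and Shanmugam et al. [2] extended the bound to graphs with many short cycles. After Bresler [3] gave a nearly quadratic-time algorithm for all bounded-degree graphs, Vuffray, Misra, Lokhov and Chertkov [4] introduced the Regularized Interaction Screening Estimator (RISE), whose exponent is $O(\beta d)$. Faster and more general algorithms followed [5, 6].

The hard instances behind these lower bounds are ferromagnets, and the experiments in [4] suggest that this matters. On a periodic grid, the number of samples used by RISE grew like $e^{12.8\beta}$ with positive couplings, but only like $e^{5.6\beta}$ with random signs. Similar behavior was reported in [7]. This paper asks: *when the graph is worst-case and only the signs are random, what replaces the exponent $\beta d$?*

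The closest earlier work gives upper bounds for random couplings. Gaitonde and Mossel [8] showed that typical local fields can replace worst-case ones in the analysis, and they learned the Sherrington–Kirkpatrick (SK) model at high temperature. Chandrasekaran and Klivans [9] treated every graph and every temperature, with exponent $O(\beta^2d+\beta\sqrt{d\ln p})$. For $\beta$ of order one or larger, as in the experiments, this does not improve on $\beta d$. We know of no earlier lower bound on the exponent for random signs.

There is an obstacle to removing the term $\beta^2 d$. These analyses require each spin to fluctuate given all the others. On a tree, however, the signs can be removed by a change of variables, and a spin of degree $d$ has mean conditional variance at most $(\cosh\beta)^{-d}$ whatever the signs are. A better bound for all graphs has to use collective fluctuations.

We prove that the exponent has order $\beta\sqrt{d\min(d,\ln p)}$. The main step shows that flipping a spin changes the mean square of *every* quadratic polynomial by a factor of at most $e^{O(\beta\sqrt{d\ln p})}$, even when the flipped configurations are far less likely than that. The factor $\sqrt{\ln p}$ is caused by rare pairs of spins. If a small fraction of errors is allowed on a regular graph, the exponent drops to $\beta\sqrt d$, and RISE attains it.

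Section 2 defines the problem and states four theorems. Section 3 proves them, with the final steps collected in Subsection 3.4. Section 4 returns to the experiments of [4], and Section 5 lists what remains open.

## 2 Main Results

Let $G=(V,E)$ be a graph on $p\ge3$ vertices, and write $\sigma_e=\sigma_i\sigma_j$ for $e=(i,j)$. The Ising model with couplings $\theta^*$ is the distribution

$$\mu(\sigma)=\frac{e^{H(\sigma)}}{Z},\qquad H(\sigma)=\sum_{e\in E}\theta^*_e\sigma_e,\qquad \sigma\in\{-1,+1\}^p .$$

We set $\theta^*_{ij}=0$ for non-edges. The model is a *spin glass* if $\theta^*_e=a_e\xi_e$, where the intensities $a_e>0$ are fixed and the signs $\xi_e$ are independent and uniform. It is a *uniform spin glass* if all $a_e$ equal $\beta$. Throughout,

$$B:=\beta\sqrt d ,$$

which is the inverse temperature in the usual spin glass normalization.

We write $\langle\cdot\rangle$ for the average under $\mu$, and $\langle\cdot\rangle_n$ for the average over $n$ i.i.d. samples. The symbols $\mathbb P$ and $\mathbb E$ cover both signs and samples. The letters $c,C,C_0$ denote positive absolute constants, which we do not optimize; $c$ and $C$ may change from line to line.

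### 2.1 Structure-Learning of Spin Glasses

Let $n^*(p,d,\beta)$ be the least $n$ for which some estimator returns $E$ with probability at least $2/3$, for the uniform spin glass on every graph with $p$ vertices and degrees at most $d$. For $B\ge1$, two upper bounds are known. Theorem 2 of [4] gives

$$n^*\le Cd^4e^{6\beta d}\ln p. \tag{1}$$

The exact recovery theorem of [9] for Rademacher weights gives, for $p\ge C$,

$$n^*\le e^{C(B^2+B\sqrt{\ln p})}\,d\ln p. \tag{2}$$

Our first theorem needs no degree bound. For $S\subset V$, let $\partial S$ be the set of edges leaving $S$, and define

$$\kappa_S:=\Big(\sum_{e\in\partial S}a_e^2\Big)^{1/2},\qquad \kappa:=\max_{u\ne v}\ \min_{S:\,u\in S,\ v\notin S}\kappa_S .$$

Taking $S=\{u\}$ shows that $\kappa\le B$ when the degrees are at most $d$ and the intensities are at most $\beta$. The maximum likelihood estimator is taken over all $\binom p2$ couplings:

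$$\widehat\theta^{\,\mathrm{ML}}=\operatorname*{argmin}_\theta\ \mathcal L_n(\theta),\qquad \mathcal L_n(\theta)=\ln Z(\theta)-\sum_{i<j}\theta_{ij}\langle\sigma_i\sigma_j\rangle_n .$$

**Theorem 1 (Estimation of Spin Glass Couplings).** Consider any spin glass. Let $\epsilon\in(0,\frac12)$ and

$$K=p^2\exp\Big(2\kappa\sqrt{2\ln(2p^3/\epsilon)}\Big). \tag{3}$$

If $n\ge 9K^2p^6/\epsilon$, then with probability at least $1-2\epsilon$ the maximum likelihood estimator exists and

$$\|\widehat\theta^{\,\mathrm{ML}}-\theta^*\|_\infty\le \frac{3Kp}{\sqrt{n\epsilon}} . \tag{4}$$

By conditioning on the intensities, the theorem also applies to Gaussian couplings and to any other independent symmetric couplings. The next theorem shows that its exponent has the right order.

**Theorem 2 (Structure Learning of Spin Glasses).** If $d\ge C_0$, $B\ge C_0$ and $p\ge d^2$, then

$$e^{c\beta\sqrt{d\min(d,\ln p)}}\ \le\ n^*(p,d,\beta)\ \le\ e^{C\beta\sqrt{d\min(d,\ln p)}}\;d\ln p .$$

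The upper bound improves on both (1) and (2) whenever $d\min(1,\beta^2)\gg\ln p$. For example, at $\beta=1$ and $p=d^2$ the earlier bounds give $e^{O(d)}$, while the truth is $e^{\Theta(\sqrt{d\ln d})}$. For $d\ge\ln p$, the lower bound shows that the range $B=O(\sqrt{\ln p})$, in which [9] uses polynomially many samples, cannot be extended on general graphs.

### 2.2 Interaction Screening for Spin Glasses

Maximum likelihood is computationally intractable in general, so we also study RISE [4]. At a node $u$ it solves the convex program

$$\widehat\theta_u\in\operatorname*{argmin}_{\theta_u\in\mathbb R^{p-1}}\ \mathcal S_n(\theta_u)+\lambda\|\theta_u\|_1,\qquad \mathcal S_n(\theta_u)=\Big\langle e^{-\sum_{i\ne u}\theta_{ui}\sigma_u\sigma_i}\Big\rangle_n .$$

For a tolerance $\delta\in(0,1)$ we use the penalty

$$\lambda=\frac6\delta\sqrt{\frac{\ln 2p}{n}}. \tag{5}$$

We turn the rows $\widehat\theta_u$ into a signed graph $\widetilde\theta$ in three steps. Round each entry to the nearest point of $\{-\beta,0,\beta\}$. Replace by zero every row with more than $9d$ non-zero entries. Finally, let $\widetilde\theta_{uv}$ be the value given by rows $u$ and $v$ if they agree, and zero otherwise.

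**Theorem 3 (Recovery by RISE).** Consider a uniform spin glass with $B\ge1$.

(a) Let $G$ be any graph with degrees at most $d$. If $n\ge d^3e^{CB/\delta}\ln p$, the expected number of pairs with $\widetilde\theta_{uv}\ne\theta^*_{uv}$ is at most $30\delta pd$.

(b) Let $G$ be an Erdős–Rényi graph with edge probability $d/(p-1)$, where $\ln p\le d\le p-1$. If $\delta=p^{-2}$ and $n\ge p^Ce^{CB\sqrt{\ln p}}$, then $\widetilde\theta=\theta^*$ with probability at least $1-C/p$.

For a $d$-regular graph, the bound in (a) equals $60\delta|E|$. Part (b) includes the SK model with $\pm\beta$ couplings, for which it removes the factor $e^{CB^2}$ in (2) with an efficient estimator. The order of the exponent in (a) is optimal.

**Theorem 4 (Lower Bound for a Single Edge).** Let $d\ge4$, and let $G$ be either the complete graph on $d+1$ vertices or the periodic grid $(\mathbb Z/L\mathbb Z)^{d/2}$ with $L\ge3$. Fix an edge $e$ of the uniform spin glass on $G$. Every estimator of $\theta^*_e$, even one that is given $G$ and all other couplings, errs with probability at least

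$$\frac12-C\,\frac{\ln n+\beta+1}{\beta\sqrt d}.$$

On these graphs, for large $d$, recovering 99% of the couplings from polynomially many samples is therefore possible exactly when $B=O(\ln p)$.

## 3 Analysis

We first reduce the error of each estimator to one property of the measure $\mu$. For maximum likelihood this is a lower bound on the Fisher information. Write $\|f\|=\langle f^2\rangle^{1/2}$.

**Condition 1.** For every $\Delta\in\mathbb R^{\binom p2}$, the function $g_\Delta=\sum_{i<j}\Delta_{ij}(\sigma_i\sigma_j-\langle\sigma_i\sigma_j\rangle)$ satisfies $\|g_\Delta\|\ge\|\Delta\|_\infty/K$.

**Proposition 1.** If an Ising model satisfies Condition 1 and $n\ge9K^2p^6/\epsilon$, then with probability at least $1-\epsilon$ the maximum likelihood estimator exists and obeys (4).

*Proof.* Let $R=\sup_{\Delta\neq0}|\langle g_\Delta\rangle_n|/\|g_\Delta\|$. Expanding in an orthonormal basis of the space of functions $g_\Delta$ gives $\mathbb ER^2=\binom p2/n$. Hence $R\le p/\sqrt{2n\epsilon}$ with probability at least $1-\epsilon$. On this event, $r:=3Kp/\sqrt{n\epsilon}$ satisfies $4KR<r\le p^{-2}$.

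If $\|\Delta\|_\infty=r$, then $|g_\Delta|\le1$, so $e^{g_\Delta}\ge1+g_\Delta+g_\Delta^2/3$. Therefore

$$\mathcal L_n(\theta^*+\Delta)-\mathcal L_n(\theta^*)=\ln\langle e^{g_\Delta}\rangle-\langle g_\Delta\rangle_n\ge\tfrac14\|g_\Delta\|^2-R\|g_\Delta\|>0,$$

because $\|g_\Delta\|\ge r/K>4R$. By convexity, $\mathcal L_n$ attains its minimum, and does so only within $\ell_\infty$-distance $r$ of $\theta^*$. ∎

For RISE the relevant quantity is the cost of screening two spins at once. Let $H_{uv}$ be the sum of the terms of $H$ that involve $u$ or $v$. Let $Z_{-uv}$ be the partition function with both vertices deleted. Define

$$F_{uv}:=-\ln\langle e^{-H_{uv}}\rangle=\ln\frac{Z}{4Z_{-uv}} .$$

The next proposition combines the coordinate-wise analysis of [5, 6] with the use of typical fields from [8].

**Proposition 2.** Consider any Ising model, a node $u$, and $\gamma\ge\|\theta^*_u\|_1$. With the penalty (5), the error $\Delta=\widehat\theta_u-\theta_u^*$ satisfies, with probability at least $1-2\delta$,

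$$\|\Delta\|_1\le4\gamma\qquad\text{and}\qquad\min(\Delta_v^2,1)\le100\,\gamma\lambda\,e^{4F_{uv}}\quad\text{for all }v\ne u. \tag{6}$$

*Proof.* Let $w=\exp(-\sum_i\theta^*_{ui}\sigma_u\sigma_i)$. The coordinates of $\nabla\mathcal S_n(\theta^*_u)$ are $-\langle w\sigma_u\sigma_v\rangle_n$. By Lemmas 1 and 2 of [4], $\langle w\sigma_u\sigma_v\rangle=0$ and $\langle w^2\rangle=1$. Symmetrization and the sub-Gaussian maximal inequality [10] give

$$\mathbb E\|\nabla\mathcal S_n(\theta^*_u)\|_\infty\le2\sqrt{\frac{2\ln2p}{n}}\ \mathbb E\langle w^2\rangle_n^{1/2}\le\frac{\delta\lambda}2 .$$

So $\|\nabla\mathcal S_n(\theta^*_u)\|_\infty\le\lambda/2$ with probability at least $1-\delta$.

The first-order Taylor remainder of $\mathcal S_n$ at $\theta_u^*$ is $\langle w\,f(\sigma_u\Delta\cdot\sigma)\rangle_n$, where $f(z)=e^{-z}-1+z\ge\frac13\min(z^2,1)$. Put $\ell_\Delta=\mathbf 1\{w\ge1\}\min((\Delta\cdot\sigma)^2,1)$. On the event above, the optimality of $\widehat\theta_u$ yields

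$$\tfrac13\langle\ell_\Delta\rangle_n\le\tfrac\lambda2\|\Delta\|_1+\lambda\|\theta_u^*\|_1-\lambda\|\widehat\theta_u\|_1\le2\gamma\lambda-\tfrac\lambda2\|\Delta\|_1 .$$

Thus $\|\Delta\|_1\le4\gamma$ and $\langle\ell_\Delta\rangle_n\le6\gamma\lambda$. Since $\min(z^2,1)$ is 2-Lipschitz, symmetrization and the contraction principle [10] give

$$\mathbb E\sup_{\|\Delta'\|_1\le4\gamma}\big(\langle\ell_{\Delta'}\rangle-\langle\ell_{\Delta'}\rangle_n\big)\le16\gamma\sqrt{\frac{2\ln2p}n}\le4\delta\gamma\lambda .$$

The supremum is non-negative. By Markov's inequality, $\langle\ell_\Delta\rangle\le10\gamma\lambda$ outside a second event of probability at most $\delta$.

Now condition on all spins except $u$ and $v$. For at least one value of $\sigma_v$ we have $|\Delta\cdot\sigma|\ge|\Delta_v|$, and then at least one value of $\sigma_u$ gives $w\ge1$. The four weights $e^{H_{uv}}$ have product one. If $z$ is their sum, the AM–GM inequality shows that each is at least $27/z^3$. Each of the four configurations thus has conditional probability at least $27/z^4\ge\frac1{10}(4/z)^4$.

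The conditional mean of $e^{-H_{uv}}$ is $4/z$. Jensen's inequality therefore gives $\langle\ell_\Delta\rangle\ge\frac1{10}\min(\Delta_v^2,1)e^{-4F_{uv}}$, which completes the proof. ∎

### 3.1 Flip Symmetry and Fisher Information

Flipping the spins in $S$ is equivalent to reversing the signs on $\partial S$, and this reversal preserves the law of the signs. For a single constrained partition function, concentration then shows that the flip changes the logarithm by about $\kappa_S$. This is the reasoning of Imry and Ma [11] and of Aizenman and Wehr [12].

We need the same conclusion for a whole linear space of observables at once. A union bound over a net would cost a power of the dimension in the exponent. The next lemma costs only the square root of its logarithm. It combines the trace method for matrix concentration [13, 14] with a device from non-positive curvature, taking logarithms at the barycenter (see [15]).

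We use three standard facts [16, 17]:

- The matrix logarithm is monotone for the positive semidefinite order $\preceq$.
- Symmetric matrices satisfy the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.
- Positive definite matrices $A_1,\dots,A_N$ have a Karcher mean, which is a positive definite $M$ with $\sum_i\ln(M^{-1/2}A_iM^{-1/2})=0$.

**Lemma 1.** For $\xi\in\{-1,+1\}^k$, let $A(\xi)$ be a positive definite $D\times D$ matrix. Suppose that $A(\xi')\preceq e^{2a_j}A(\xi)$ whenever $\xi$ and $\xi'$ differ only in coordinate $j$. Let $t=\big(2\ln(2D/\epsilon)\sum_ja_j^2\big)^{1/2}$. Then for uniform $\xi$, with probability at least $1-\epsilon$,

$$A(-\xi)\preceq e^{2t}A(\xi).$$

*Proof.* Let $M$ be the Karcher mean of the $2^k$ matrices, and put $X(\xi)=\ln(M^{-1/2}A(\xi)M^{-1/2})$. Then $\mathbb EX=0$. By monotonicity of the logarithm, changing coordinate $j$ changes $X$ by at most $2a_j$ in operator norm.

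The Doob martingale of $X$ therefore has the form $X_j=\sum_{i\le j}\xi_iQ_i$, where $Q_i$ is symmetric, depends only on $\xi_1,\dots,\xi_{i-1}$, and has norm at most $a_i$. For real $s$, Golden–Thompson gives

$$\mathbb E\operatorname{tr}e^{sX_j}\le\mathbb E\operatorname{tr}\big(e^{sX_{j-1}}\cosh(sQ_j)\big)\le e^{s^2a_j^2/2}\,\mathbb E\operatorname{tr}e^{sX_{j-1}} .$$

Hence $\mathbb E\operatorname{tr}e^{sX}\le D\exp(s^2\sum_ja_j^2/2)$. By the Chernoff bound, each of the events $\lambda_{\max}(X(-\xi))>t$ and $\lambda_{\min}(X(\xi))<-t$ has probability at most $\epsilon/2$. Outside them, $A(-\xi)\preceq e^tM\preceq e^{2t}A(\xi)$. ∎

Let $\sigma^S$ be $\sigma$ with the spins in $S$ flipped, and let $f^S(\sigma)=f(\sigma^S)$. Applying Lemma 1 to a Gram matrix gives the approximate symmetry that we need.

**Lemma 2.** Consider a spin glass, a set $S\subset V$, and a fixed $D$-dimensional space $\mathcal F$ of functions of $\sigma$. With probability at least $1-\epsilon$,

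$$\|f^S\|\le e^{\kappa_S\sqrt{2\ln(2D/\epsilon)}}\,\|f\|\qquad\text{for all }f\in\mathcal F .$$

*Proof.* Condition on the signs outside $\partial S$, and let $\xi$ denote the signs on $\partial S$. For a basis $\varphi=(\varphi_1,\dots,\varphi_D)^\top$ of $\mathcal F$, put

$$A(\xi)=\sum_\sigma\varphi(\sigma)\varphi(\sigma)^\top e^{H_\xi(\sigma)} .$$

This matrix is positive definite. Changing $\xi_e$ multiplies each weight by at most $e^{2a_e}$, so Lemma 1 applies. For $f=x^\top\varphi$ we have $x^\top A(\xi)x=Z\|f\|^2$. Since $H_{-\xi}(\sigma)=H_\xi(\sigma^S)$, we also have $x^\top A(-\xi)x=Z\|f^S\|^2$. ∎

Pairs of flips isolate the coefficients of a quadratic polynomial, which gives the Fisher bound.

**Lemma 3.** With probability at least $1-\epsilon$, a spin glass satisfies Condition 1 with $K$ given by (3).

*Proof.* Give each edge the capacity $a_e^2$. By the theorem of Gomory and Hu [18], there is a tree $T$ on $V$ such that deleting any tree edge splits $V$ along a minimum cut between that edge's endpoints. Each of these $p-1$ cuts has $\kappa_S\le\kappa$.

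Let $\mathcal F$ be the span of $1$ and the monomials $\sigma_i\sigma_j$, so that $D\le p^2$. The map $\Pi_Sf=(f-f^S)/2$ sends $\mathcal F$ to itself and keeps the monomials with exactly one index in $S$. In particular, $\Pi_S=\Pi_{V\setminus S}$.

Put $t=\kappa\sqrt{2\ln(2p^3/\epsilon)}$, and apply Lemma 2 with failure probability $\epsilon/p$ to each tree cut. With probability at least $1-\epsilon$, we obtain $\|\Pi_Sf\|\le e^t\|f\|$ for all $f\in\mathcal F$ and both sides $S$ of every tree cut.

Fix $u\ne v$. Let $S_1,\dots,S_k$ be the components of $T-u$ that do not contain $v$, and let $S_0=\{u\}\cup S_1\cup\dots\cup S_k$. Each of these sets is a side of a tree cut, and

$$\mathbf 1_{\{u\}}=\mathbf 1_{S_0}-\sum_{i\ge1}\mathbf 1_{S_i}.$$

Define $S_0',S_1',\dots$ in the same way with $u$ and $v$ exchanged. The sets $S_0$ and $S_0'$ are disjoint. For disjoint sets $S$ and $S'$,

$$\Pi_S\Pi_{S'}\,g_\Delta=\sum_{i\in S,\ j\in S'}\Delta_{ij}\sigma_i\sigma_j .$$

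It follows that $\Delta_{uv}\sigma_u\sigma_v$ is a signed sum of at most $p^2$ functions $\Pi_{S_i}\Pi_{S'_j}g_\Delta$. Taking norms gives $|\Delta_{uv}|\le p^2e^{2t}\|g_\Delta\|$. ∎

### 3.2 Energy Bounds

From now on the spin glass is uniform. Let $h_u=\sum_i\theta^*_{ui}\sigma_i$, and define the local energy $\mathcal E_u=\langle\sigma_uh_u\rangle=\langle h_u\tanh h_u\rangle\ge0$. Jensen's inequality and summation over $u$ give

$$F_{uv}\le\langle H_{uv}\rangle\le\mathcal E_u+\mathcal E_v+\beta,\qquad\sum_u\mathcal E_u=2\langle H\rangle. \tag{7}$$

Frustration keeps these energies of order $B$ on average. The last inequality of the next lemma is a discrete form of the usual Gaussian integration by parts.

**Lemma 4.** If the degrees are at most $d$, then $\mathbb E\langle H\rangle\le Bp$. If $G$ is also $d$-regular and edge-transitive, then every edge satisfies

$$\mathbb E[\xi_e\langle\sigma_e\rangle]\le\frac2{\sqrt d},\qquad\mathbb E[1-\langle\sigma_e\rangle^2]\le\frac{8\beta+2}{\beta\sqrt d}. \tag{8}$$

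*Proof.* Each $H(\sigma)$ is sub-Gaussian with variance proxy $\beta^2|E|$. Hence $\mathbb E\max_\sigma H\le\beta\sqrt{2|E|p\ln2}\le Bp$. By symmetry, dividing by $\beta|E|=\beta pd/2$ gives the first bound in (8).

Given the other signs, $\langle\sigma_e\rangle=\tanh(x+\beta\xi_e)$ for some $x$. The function $\ln\operatorname{sech}^2$ is 2-Lipschitz. Averaging over $\xi_e$ alone therefore gives

$$\mathbb E[\xi_e\langle\sigma_e\rangle]=\frac12\int_{-\beta}^\beta\operatorname{sech}^2(x+s)\,ds\ge\frac{1-e^{-4\beta}}4\,\mathbb E[1-\langle\sigma_e\rangle^2].$$

Now average over the other signs and use $4/(1-e^{-4\beta})\le4+1/\beta$. ∎

For a sample $\sigma$, put $\eta_e=\xi_e\sigma_e$, and call $e$ *satisfied* if $\eta_e=1$. A gauge transformation, as in [19], shows that edges are satisfied at least as often as under fair coin tosses.

**Lemma 5.** The vector $\eta$ can be coupled with independent uniform signs $\eta'$ so that $\eta'_e\le\eta_e$ for all $e$.

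*Proof.* For each $\sigma$, exactly one sign vector produces a given $\eta$, and its partition function equals that of the sign vector $\eta$. Hence

$$\mathbb P(\eta)=2^{p-|E|}\Big(\sum_\sigma e^{-\beta\sum_e\eta_e(1-\sigma_e)}\Big)^{-1},$$

which is non-decreasing in every coordinate. So each $\eta_e$ equals $1$ with conditional probability at least $\frac12$, given any set of other coordinates. Revealing the coordinates one at a time gives the coupling. ∎

On a random graph, exchangeability turns the bound on average into a bound for every pair.

**Lemma 6.** In the setting of Theorem 3(b), $\max_{u\ne v}F_{uv}\le CB\sqrt{\ln p}$ with probability at least $1-C/p$.

*Proof.* We use Freedman's inequality [20]. A martingale with increments bounded by $b$ and total conditional variance at most $s^2$ deviates by $t$ with probability at most $2\exp(-t^2/(2s^2+2bt/3))$.

Each $H(\sigma)$ is a sum of independent centered terms bounded by $\beta$, with total variance $B^2p/2$. A union bound over $\sigma$ gives $\max_\sigma H\le CBp$, except with probability $e^{-p}$. By (7), some pair then has $F_{uv}\le CB$.

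Next fix distinct $u,v,v'$. Condition on the Hamiltonian $H_0$ of the remaining spins, and put $\Psi(z)=\ln\sum_\sigma e^{H_0(\sigma)+z\cdot\sigma}$. Let $z_v$ and $z_{v'}$ be the couplings from $v$ and $v'$ to the remaining spins. They are identically distributed. Since $\Psi$ is even,

$$F_{uv}-F_{uv'}=\Psi(z_v)-\Psi(z_{v'}).$$

The function $\Psi$ is 1-Lipschitz in each coordinate. The Doob martingale of $\Psi(z_v)$ therefore has increments at most $2\beta$ and total conditional variance at most $B^2$. As $d\ge\ln p$, we get $|F_{uv}-F_{uv'}|\le CB\sqrt{\ln p}$, except with probability $p^{-4}$.

Take a union bound over triples. Any two pairs of vertices are linked by at most two such exchanges, and the lemma follows. ∎

### 3.3 Frozen Pairs

Both lower bounds use pairs of spins that almost never change their relative orientation, as in [1, 2]. For a pair $(u,v)$ define

$$\phi=\ln\frac{\mu(\sigma_u=\sigma_v)}{\mu(\sigma_u\ne\sigma_v)} .$$

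Let $\mu'$ be obtained by adding $s$ to $\theta^*_{uv}$. This adds $2s$ to $\phi$ and leaves the conditional law given $\sigma_u\sigma_v$ unchanged. Consequently

$$d_{\rm TV}(\mu^{\otimes n},\mu'^{\otimes n})\le n\,e^{2|s|-|\phi|}. \tag{9}$$

We first show that the upper tail of $\phi/B$ can be as heavy as a Gaussian tail.

**Lemma 7.** Let $d,B\ge C_0$, and let $G$ be the complete graph on $d+1$ vertices with the edge $(u,v)$ removed. For $40\le t\le\sqrt{d-1}/12$,

$$\mathbb P(\phi\ge tB+2\beta)\ge\tfrac14e^{-144t^2}.$$

*Proof.* Let $\nu$ be the Gibbs measure of the clique on the other $m=d-1$ vertices. Let $x,y\in\{-1,+1\}^m$ be the signs of the edges at $u$ and $v$. Put

$$\Phi(z)=\ln\nu(e^{\beta z\cdot\sigma})=\ln\nu(\cosh(\beta z\cdot\sigma))\ge0 .$$

Then $\phi=\Phi(x+y)-\Phi(x-y)$. We define three events, each of which fails with probability at most $\frac18$.

*The clique is ordered.* Let $R=\sigma\cdot\sigma'/m$. Applying (8) with degree $d-2$ gives $\mathbb E\,\nu^{\otimes2}(1-R^2)\le\frac1{32}$ when $C_0$ is large. The first event is $\nu^{\otimes2}(R^2)\ge\frac34$. On it, some configuration $\sigma^0$ has $\nu(|\sigma\cdot\sigma^0|)\ge3m/4$. The vector $b=\nu(\operatorname{sgn}(\sigma\cdot\sigma^0)\,\sigma)\in[-1,1]^m$ then has $\|b\|_1\ge3m/4$. By Jensen's inequality,

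$$\Phi(z)\ge\beta\,\nu(|z\cdot\sigma|)-\ln2\ge\beta\,z\cdot b-\ln2. \tag{10}$$

*The vectors $x$ and $y$ agree often enough.* Let $I=\{i:x_i=y_i\}$. The second event is $\sum_{i\in I}|b_i|\ge m/4$. Given the first event, it fails with probability at most $16/m$ by Chebyshev's inequality.

*The competing term is small.* Restore the edge $(u,v)$ with a random sign. In the resulting complete graph,

$$F_{uv}=\ln\tfrac12\big(e^{\theta^*_{uv}+\Phi(x+y)}+e^{-\theta^*_{uv}+\Phi(x-y)}\big)\ge\tfrac12\big(\Phi(x+y)+\Phi(x-y)\big).$$

The two values of $\Phi$ have the same law. By (7) and (8), $\mathbb E\Phi(x-y)\le\mathbb E\langle H_{uv}\rangle\le4B$. The third event is $\Phi(x-y)\le32B$.

All three events hold together with probability at least $\frac12$. They are determined by $\nu$, $I$ and $(x_i)_{i\notin I}$. Given these data, the signs $(x_i)_{i\in I}$ are still independent and uniform.

Let $W=\sum_{i\in I}x_ib_i$. Tilt these signs so that they remain independent and have means $(12t/\sqrt m)\operatorname{sgn}b_i$. Under the tilted law, $W$ has mean at least $3t\sqrt m$ and variance at most $m$. Hence $W\ge t\sqrt m$ with tilted probability at least $\frac34$.

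The likelihood ratio has second moment at most $(1+144t^2/m)^m\le e^{144t^2}$. By Cauchy–Schwarz, $W\ge t\sqrt m$ has probability at least $\frac12e^{-144t^2}$ under the uniform law. In that case (10) gives

$$\phi\ge2\beta t\sqrt m-\ln2-32B\ge1.9\,tB-33B\ge tB+2\beta. \qquad∎$$

The next lemma shows that $|\phi|$ is at least of order $B$ for a typical edge. Reversing a fully unsatisfied path from $u$ to $v$ tends to increase $|\phi|$. There are about $d/8$ such paths, and only $O(\sqrt d)$ more that are fully satisfied. This near balance prevents $|\phi|$ from concentrating near zero, much as in Sperner's theorem.

**Lemma 8.** Let $G$ and $e=(u,v)$ be as in Theorem 4. For every $\tau\ge0$,

$$\mathbb P(|\phi|\le\tau)\le C\,\frac{\tau+\beta+1}{\beta\sqrt d}.$$

*Proof.* There are $k=d-2$ edge-disjoint paths of length three from $u$ to $v$. On the grid they go around the unit squares containing $e$. On the complete graph, number the other vertices $1,\dots,d-1$ and take the paths $u,i,i+1,v$.

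For such a path $P$, let $q_P^+$ and $q_P^-$ be the Gibbs probabilities that all of its edges are satisfied and that none is. Let $\xi^P$ be $\xi$ with the three signs on $P$ reversed.

Passing from $\xi$ to $\xi^P$ multiplies the weight of a configuration by $e^{2\beta(2j-3)}$, where $j$ is its number of unsatisfied edges on $P$. The parity of $j$ determines $\sigma_u\sigma_v$. This has three consequences.

1. We have $q_P^+(\xi^P)\ge q_P^-(\xi)$, because $j=3$ receives the largest factor.
2. The value of $|\phi|$ changes by at most $12\beta$.
3. If $q_P^-\ge\frac34$, then $|\phi|$ increases by at least $2\beta$. Indeed, odd $j$ is then the likelier parity. By Jensen's inequality its total weight grows by a factor of at least $e^{\frac34\cdot6\beta-\frac14\cdot2\beta}=e^{4\beta}$. The total weight of even $j$ grows by a factor of at most $e^{2\beta}$.

Put $\psi=\min(|\phi|,\tau+2\beta)$ and $\chi=\mathbf 1\{|\phi|\le\tau\}$. Using item 3 when $q_P^-\ge\frac34$, and item 2 otherwise,

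$$q_P^-\,\big(\psi(\xi^P)-\psi(\xi)\big)\ge2\beta\chi\,q_P^--56\beta\,q_P^-(1-q_P^-).$$

Since $\xi^P$ and $\xi$ have the same law, item 1 gives $\mathbb E[\psi q_P^+]\ge\mathbb E[\psi(\xi^P)q_P^-]$. Let $N_+$ and $N_-$ count the fully satisfied and fully unsatisfied paths in one sample. Summing over $P$ yields

$$2\beta\,\mathbb E[\chi N_-]\le\mathbb E[\psi\,(N_+-N_-)]+56\beta\sum_P\mathbb E[q_P^-(1-q_P^-)]. \tag{11}$$

In the coupling of Lemma 5, (8) gives $\mathbb P(\eta_f\ne\eta'_f)=\frac12\mathbb E\eta_f\le1/\sqrt d$ for every edge $f$. The two counts computed from $\eta'$ are binomial with parameters $k$ and $\frac18$. Hence

$$\mathbb E|N_\pm-k/8|\le\sqrt k+3k/\sqrt d\le4\sqrt d .$$

If two independent samples disagree on whether $P$ is fully unsatisfied, they disagree on some $\sigma_f$ with $f\in P$. Therefore $q_P^-(1-q_P^-)\le\frac14\sum_{f\in P}(1-\langle\sigma_f\rangle^2)$. Inserting these bounds and (8) into (11) gives

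$$\frac{\beta k}4\,\mathbb P(|\phi|\le\tau)\le8\beta\sqrt d+8\sqrt d\,(\tau+2\beta)+42\sqrt d\,(8\beta+2).$$

The lemma follows because $k\ge d/2$. ∎

### 3.4 Proof of the Main Theorems

*Proof of Theorem 1 (Estimation of Spin Glass Couplings).* By Lemma 3, Condition 1 holds with probability at least $1-\epsilon$ over the signs. For such signs, apply Proposition 1. ∎

*Proof of Theorem 2 (Structure Learning of Spin Glasses).* The upper bound has three cases.

- If $d\le\ln p$, use (1). Here $d^4\le e^{C\beta d}$, because $\beta d\ge\sqrt d$.
- If $d>\ln p$ and $B\le\sqrt{\ln p}$, use (2).
- If $d>\ln p$ and $B>\sqrt{\ln p}$, use Theorem 1 with $\epsilon=\frac16$ and $\kappa\le B$. The error is at most $p^{-2}<\beta/2$, so rounding recovers $E$. The sample size is at most $p^Ce^{CB\sqrt{\ln p}}$, and the power of $p$ is absorbed because $p\le e^{B\sqrt{\ln p}}$.

For the lower bound, take $N=\lfloor p/(d+1)\rfloor$ disjoint copies of the graph in Lemma 7, and leave any remaining vertices isolated. In each copy, restore the missing edge according to an independent fair coin. All degrees are at most $d$. Set

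$$t=\tfrac1{12}\min\big(\sqrt{d-1},\ \sqrt{\ln(N/20)}\big).$$

Since $p\ge d^2$, we have $N\ge\sqrt p/3$. For large $C_0$, this gives $t\ge40$ and $t\ge c\sqrt{\min(d,\ln p)}$.

Call a copy frozen if the event of Lemma 7 holds for it. This event does not depend on the coins. Some copy is frozen with probability at least $1-e^{-5}$.

Reveal all the signs, and all the coins except that of the first frozen copy. By (9), the two remaining hypotheses are within total variation distance $ne^{-tB}$. Any estimator therefore succeeds with probability at most

$$\tfrac12+\tfrac12ne^{-tB}+e^{-5}.$$

An estimator that succeeds with probability $\frac23$ on every graph also does so on average over the coins. It thus needs $n\ge\frac14e^{tB}$. ∎

*Proof of Theorem 3 (Recovery by RISE).* Since $\beta^2\ge1/d$, an entry is rounded correctly as soon as $\min(\Delta_v^2,1)<1/(4d)$.

(a) Take $\gamma=\beta d$. Call $u$ good if (6) holds at $u$ and $\mathcal E_u\le2B/\delta$. By Proposition 2, Lemma 4 and (7), the expected number of bad nodes is at most $3\delta p$.

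At a good node $\|\Delta\|_1\le4\beta d$, so at most $8d$ entries are rounded wrongly, and the row is kept. If $u$ and $v$ are both good, then $F_{uv}\le5B/\delta$ by (7). Both rows then give the correct value, provided that

$$600\,\frac B\delta\,e^{20B/\delta}\sqrt{\frac{d\ln2p}n}<\frac1{4d}.$$

This holds for $n\ge d^3e^{CB/\delta}\ln p$.

Every wrong pair therefore has a bad endpoint. A node lies in at most $9d$ estimated edges and at most $d$ true edges. The expected number of wrong pairs is thus at most $10d\cdot3\delta p$.

(b) Take $\gamma=\beta p$. With probability at least $1-C/p$, the bound (6) holds at every node, the bound of Lemma 6 holds, and, by a Chernoff bound, all degrees are at most $9d$. For $n\ge p^Ce^{CB\sqrt{\ln p}}$ we then have $100\gamma\lambda e^{4F_{uv}}<1/(4d)$ for all pairs. Every entry is rounded correctly and no row is discarded. ∎

*Proof of Theorem 4 (Lower Bound for a Single Edge).* Given the other signs, the two values of $\theta^*_e$ are equally likely and differ by $2\beta$. By (9), the error probability is at least $\frac12-\frac12\mathbb E\min(1,ne^{4\beta-|\phi|})$. Lemma 8 gives

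$$\mathbb E\min(1,ne^{4\beta-|\phi|})=\int_0^1\mathbb P\Big(|\phi|\le4\beta+\ln\frac nx\Big)\,dx\le C\,\frac{\ln n+\beta+1}{\beta\sqrt d}. \qquad∎$$

## 4 Comparison with Numerical Results

We have run no new simulations. The temperature dependence in [4] was measured at $d=4$ and $p=16$, and our constants are too crude to predict the fitted slopes $12.8$ and $5.6$. The analysis does bear on those experiments in three ways.

First, the error bound (6) is always weakest for the ferromagnet. We have $e^{F_{uv}}=\langle e^{H_{uv}}\rangle_0$, where the average is taken with $u$ and $v$ isolated. Expand $e^{H_{uv}}$ in monomials and apply Ginibre's inequality $|\langle\prod_{i\in A}\sigma_i\rangle_\theta|\le\langle\prod_{i\in A}\sigma_i\rangle_{|\theta|}$ [21]. This shows that, for given intensities, positive couplings maximize $F_{uv}$.

Second, the gap between the two exponents on periodic grids grows with the dimension. For the ferromagnet, Lemma 3 of [2], applied to the $d-2$ disjoint paths around an edge, gives

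$$\phi\ge(d-2)\ln\frac{1+\tanh^3\beta}{1-\tanh^3\beta},$$

whether or not that edge is present. For $\beta\ge1$ and large $d$, (9) shows that detecting a given edge takes $e^{c\beta d}$ samples. For the spin glass, Theorems 3(a) and 4 show that the exponent for a typical edge has order $\beta\sqrt d$.

Third, for exact recovery on worst-case graphs, the advantage fades as the system grows. By Theorem 2, the exponent returns to order $\beta d$ once $\ln p\ge d$.

## 5 Conclusions and Path Forward

Random signs change the exponent of structure learning from $\beta d$ to $\beta\sqrt{d\min(d,\ln p)}$, and to $\beta\sqrt d$ for most edges of a regular graph. Both orders are optimal. The bound for all graphs comes from Lemma 2, which holds for any fixed space of observables and may be useful elsewhere in the study of disordered systems.

The main open question is computational. Exact recovery with the new exponent is efficient on Erdős–Rényi and complete graphs, but on arbitrary graphs we obtain it only through maximum likelihood. We do not know whether it can be reached in time polynomial in $n$ and $p$. We have also not determined the constants in the exponents, the best dependence on $\delta$ in Theorem 3(a), or the exponent for exact recovery when $p$ is comparable to $d$, as in the SK model.
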